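# Query Induction with Data Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree query that compares data values may have to remember an unbounded number of them. It is then beyond tree automata and register automata, and beyond their learning algorithms. We show that learning remains polynomial as long as the remembered values fall into a bounded number of interchangeable classes. Our main result is a randomized algorithm that uses membership and equivalence queries to identify, on all documents with at most ℓ nodes, any query that is invariant under renaming of data values. Its hypotheses are polynomial-size programs. If the target is defined by a deterministic automaton with n states that sorts the data values into k classes, the running time is polynomial in n and ℓ^{k²}. On words it is polynomial in n and (kℓ)^k. This covers regular queries combined with downward XPath joins of bounded size, unary keys and foreign keys, and counts of distinct values. The exponent Θ(k²) is optimal for automata with unrestricted counting. Assuming pseudorandom functions in NC¹, the exponent Θ(k) is optimal on words, and one fixed constraint on pairs of data values rules out polynomial-time learning.

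**Keywords:** XML information extraction, data trees, joins, interactive learning, tree automata, grammatical inference

## 1. Introduction

Query induction infers a query on XML documents from the answers of a user. Regular queries, which ignore data values, can be inferred with learning algorithms for tree automata. Niehren, Champavère, Gilleron, and Lemay (2013) improved such algorithms by pruning subtrees and replacing them with states of a schema. They left open how to learn queries with *joins*, that is, equality tests between data values. They pointed out that joins lead outside the regular queries, and so may be a basic obstacle to learning.

For illustration, take an airline database and the query

`//flight[crew/name = passenger/name]`

which selects the flights on which a crew member is also booked as a passenger. The crew list cannot be replaced by one of finitely many states, or by a bounded number of registers, since every name matters. Yet all names in the list matter in the same way: exchanging two of them within the list never changes the answer. The same holds for keys, foreign keys, and counts of distinct values. We call the number of classes of interchangeable values the *diversity* of a query.

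The difficulty is that the classes are hidden. Suppose that an unknown automaton sorts the first m values of a word into two sets of equal size. It accepts if these values are then repeated, with the two sets visited in a prescribed order. Any two prefixes of length m with distinct values are equivalent up to renaming. But only an exponentially small fraction of the renamings work, and all others give the same negative answer. So the basic step of automata learning, testing one prefix with the continuation of another, is not available.

Our learner does not search for the right renaming. It keeps a coarse partition of the values of each stored subtree, and matches subtrees by a *random* renaming that respects these partitions. When this changes an answer, the learner either discovers a finer partition or has evidence that the match was wrong. Both can happen only a bounded number of times.

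**Contributions.**

1. We define an index N and a diversity k for every renaming-invariant query on documents with at most ℓ nodes. We identify the query on these documents in randomized time polynomial in N and ℓ^{k²}. On words, the time is polynomial in N, ℓ, and k^k (Theorem 12).
2. We define join automata, which keep one of k colors for every data value. They express regular queries with nested and negated downward joins. For join parts of bounded size, these queries are learnable up to size ℓ in time polynomial in ℓ and in the size of the regular part (Corollary 13).
3. We show that the exponent k² is necessary for join automata with unrestricted counting (Theorem 16). Assuming pseudorandom functions in NC¹, an exponent linear in k is necessary even for finite join automata on words (Theorem 17).
4. Under the same assumption, regular queries combined with one fixed constraint on pairs of values are not learnable in polynomial time (Theorem 18).

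**Outline.** Section 2 defines data trees, the two parameters, and the learning model. Section 3 introduces join automata. Section 4 develops the operations on partitions. Section 5 presents the learning algorithm, and Section 6 the lower bounds. Section 7 concludes.

**Related Work.** The learning model is due to Angluin (1987), and was applied to tree automata by Sakakibara (1990). Staworko and Wieczorek (2012) learn twig queries without joins. Ten Cate and Dalmau (2021) learn classes of conjunctive queries, which have joins but neither recursion nor negation.

The closest work is on learning automata over infinite alphabets. Algorithms exist for session automata (Bollig et al., 2014), register automata (Cassel et al., 2016; Fiterau-Brostean et al., 2026), and nominal automata (Moerman et al., 2017; Fujinami, 2026). These models have a bounded number of registers, and the general complexity bounds are at least exponential in that number. The query above needs Θ(ℓ) registers on documents of size ℓ. Our bound for words replaces the number of stored values by the number of their classes. Decker et al. (2014) learn a model with unbounded memory, under a transparency assumption that reduces the task to finite automata. We need no such assumption.

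Join automata follow class memory automata (Björklund and Schwentick, 2010), history-register automata (Grigore and Tzevelekos, 2016), and the description of subtrees by sets of data values in Figueira (2012). Diversity is analogous to the neighborhood diversity of graphs (Lampis, 2012). We analyze counterexamples by successive replacements, as do Rivest and Schapire (1993), and we fix random seeds as in Adleman (1978). The conditional lower bounds use the input copying of Pitt and Warmuth (1990). Enforcing the consistency of the copies, so that membership queries do not help, is in the spirit of Angluin and Kharitonov (1995).

## 2. Data Trees and Generic Queries

### 2.1 Data Trees

Let Σ be a finite set of labels. A document is an unranked tree whose nodes carry a label and a data value. We use the curried binary encoding

t ::= (a, d) | t @ t,

where a ∈ Σ, d is a data value, and t₁@t₂ attaches t₂ as a new last child of the root of t₁. The *size* |t| is the number of leaves of the encoding, which is the number of nodes of the document. A *word* is a tree in which every right argument of @ is a leaf.

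A node selecting query of any arity can be viewed as a Boolean function, by marking the candidate nodes in their labels. From now on, a *query* is a Boolean function f on trees. It is *generic* if it is invariant under bijective renamings of data values. Tests against known constants can be moved into the labels.

We fix a size bound ℓ ≥ 2 and consider only trees of size at most ℓ. By renaming, their values can be taken from 𝔻 = {1, …, ℓ}. There are at most X = (4|Σ|ℓ)^ℓ such trees. For a permutation σ of 𝔻, we write σt for the renamed tree.

A *context* c is a tree with one hole, and c[u] is the result of filling the hole with u. For a generic query,

f(c[σu]) = f((σ⁻¹c)[u]).  (1)

### 2.2 Index and Diversity

Write u ≡ v if |u| = |v| and f(c[u]) = f(c[v]) for all contexts c with |c[u]| ≤ ℓ. By (1), u ≡ v implies σu ≡ σv. Permutations therefore act on the ≡-classes.

Two values d and e are *twins in u* if d = e or (d e)u ≡ u, where (d e) is the transposition. This is an equivalence relation. Indeed, the permutations σ with σu ≡ u form a group, and distinct values d, e, x satisfy

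(d e) = (d x)(x e)(d x).  (2)

**Definition 1** *The* index *of a generic query, for the size bound ℓ, is the number of orbits of ≡-classes under permutations of 𝔻. Its* diversity *is the largest number of twin classes of any tree.*

A *word query* is a query that is 0 on all trees that are not words.

### 2.3 Learning Model

The learner knows Σ, ℓ, and whether the target f is promised to be a word query. A *membership query* returns f(t) for a chosen tree t. An *equivalence query* submits a hypothesis. The teacher accepts it if it agrees with f on all trees of size at most ℓ, and otherwise returns an arbitrary counterexample.

Hypotheses are deterministic programs that can be evaluated in time polynomial in their length and in ℓ. The teacher sees the whole hypothesis, but not the learner's future random choices. We allow the learner to draw uniformly random permutations of 𝔻.

## 3. Join Automata

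This section gives a machine model with small index and diversity, and shows that it expresses XPath joins. The learning algorithm does not depend on the model.

### 3.1 Coloring Data Values

**Definition 2** *A* join automaton *has a finite set of states, some of them final, and a finite set C of colors with a default color 0. It assigns to every tree a state and a coloring of the data values, as follows.*

1. *At a leaf (a, d), the label a determines the state and the color of d. All other values have color 0.*
2. *Suppose that t₁ and t₂ are assigned (p₁, χ₁) and (p₂, χ₂). For (x, y) ≠ (0, 0), let M(x, y) be the number of values d with χ₁(d) = x and χ₂(d) = y. A transition function maps (p₁, p₂, M) to a state p and a function g : C² → C with g(0, 0) = 0. Then t₁@t₂ is assigned p and the coloring d ↦ g(χ₁(d), χ₂(d)).*

*A tree is accepted if its state is final. The automaton is* finite *if transitions depend on M only through the numbers min(M(x, y), 2).*

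In general, the dependence on M is arbitrary. Finite join automata have finite descriptions.

**Example 1** Suppose that some nodes declare identifiers and others refer to them. We use the colors 0, *declared*, and *pending*. A value is declared in t₁@t₂ if it is declared on either side. Otherwise it is pending if it is pending on either side. The state records whether M(declared, declared) has ever been positive, and whether some value is currently pending. This finite automaton checks a key and a foreign key.

**Proposition 3** *A join automaton with n states and k colors defines a generic query of diversity at most k and index at most nℓ(ℓ+1)^{k−1}.*

**Proof** By induction, if u is assigned (p, χ), then σu is assigned (p, χ∘σ⁻¹). So the query is generic. Trees with the same size, state, and coloring are ≡-equivalent. Hence values of equal color are twins.

Moreover, the orbit of the class of u is determined by its size, its state, and the numbers of values of the k−1 non-default colors. ■

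### 3.2 Regular Queries with Joins

A *regular query with joins* consists of a complete deterministic tree automaton B, which ignores data values, and a list of *filters* given by

φ ::= P | ¬φ | φ ∧ φ | cmp(α, …, α)

α ::= ε | child[φ]/α | desc[φ]/α.

Here P is any set of states of B. A path α denotes the set of data values at the nodes that it reaches from the current node. The steps go to children and to proper descendants that satisfy the given filter.

A comparison cmp is any condition on the sizes of the regions of the Venn diagram of its arguments, the outside region excepted. The XPath comparisons `=` and `!=` are of this form. So are inclusion and counts of distinct values.

The document is evaluated bottom-up. Suppose that all proper descendants of a node ν have been processed. Then P holds at ν if B evaluates the current subtree at ν to a state in P. Once the filters are evaluated at ν, the node receives an extra last child, whose label lists their truth values. Extra children are visible to B but not to paths. The query is true if B accepts the fully extended tree.

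Thus regular conditions can select the values to be joined, and the outcomes of joins can influence further regular conditions. A join between the marked candidate node and a distant part of the document is expressed by a filter at the root.

The *join size* is the total size of the filters, where each P and each symbol cmp counts as one.

**Proposition 4** *A regular query with joins, with n states and join size s, is defined by a join automaton with at most n·2^s states and 2^{s+1} colors.*

**Proof** Every subterm t of a curried tree encodes a document. For each suffix α of a path in the filters, let V_α(t) be the set that α denotes at the root of this document. There are at most s+1 suffixes, including ε. The color of d is {α | d ∈ V_α(t)}, and the default color is the empty set.

The state has two components. The first is the state of B before the root receives its extra child. The second lists the truth values of all subfilters at the root.

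At a leaf (a, d), we have V_ε = {d}, and the other sets are empty. For t = t₁@t₂:

- V_ε(t) = V_ε(t₁).
- If α = child[φ]/α′, then V_α(t) is V_α(t₁), together with V_{α′}(t₂) if φ holds at the root of t₂.
- If α = desc[φ]/α′, the same rule applies, and V_α(t₂) is added as well.

So the new color of a value depends only on its two old colors and the state of t₂. The new state of B is determined by the two old states. The number of values of each new non-default color is determined by M and the recoloring. These data determine the new truth values. Acceptance is determined by the state. ■

## 4. Sketches of Subtrees

A *partition* is an ordered list of nonempty disjoint blocks that cover 𝔻. Permutations act on partitions blockwise. We write Stab(Π) for the group of permutations that map each block of Π onto itself.

**Definition 5** *A* sketch *is a pair (u, Π) of a tree and a partition. It is* sound *if twins in u always lie in the same block. A* witness *for the sketch is a context c with a permutation σ ∈ Stab(Π) such that f(c[u]) ≠ f(c[σu]).*

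A sketch with one block is sound. If the diversity is at most k, then a sound sketch has at most k blocks. A witness shows that the partition is too coarse.

### 4.1 Splitting a Block

Cutting a block at an arbitrary place could separate twins, and the number of blocks would no longer be bounded. The next lemma avoids this.

**Lemma 6** *Given a sound sketch (u, Π) and a witness for it, one can compute a strictly finer partition Π′ such that (u, Π′) is sound. This takes polynomial time and O(ℓ²) membership queries.*

**Proof** Say that a context c *separates* {d, e} if f(c[u]) ≠ f(c[(d e)u]). No context separates twins.

Suppose that f(c[u]) ≠ f(c[τ₁⋯τ_j u]), where the τ_i are transpositions. By querying all prefixes of the product, we find an i such that γ = τ₁⋯τ_{i−1} satisfies f(c[γu]) ≠ f(c[γτ_i u]). By (1), the context γ⁻¹c separates the two values exchanged by τ_i.

Write the permutation of the witness as a product of fewer than ℓ transpositions, each inside a block. The preceding argument gives a separated pair in some block B. We maintain a graph on B that starts with this one edge. Each edge is stored with a separating context.

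Suppose that {d, e} is an edge and that a third value x ∈ B is adjacent to neither d nor e. Apply the same argument to the factorization (2). It yields a context separating {d, x} or {x, e}, and we add that edge. This can be repeated at most ℓ² times.

At the end, the relation "equal or non-adjacent" is transitive on B. It has at least two classes, since the graph has an edge. Twins are non-adjacent and so lie in the same class. We replace B by these classes. ■

### 4.2 Matching Sketches at Random

**Definition 7** *A* match *for a sketch (w, Π) consists of a sketch (u, Γ) with |u| = |w| and a map h from the blocks of Γ to the blocks of Π, such that the set*

A = {ρ | ρ is a permutation of 𝔻 and ρB ⊆ h(B) for every block B of Γ}

*is nonempty. The elements of A are its* alignments. *The match is* exact *if ρu ≡ w for some alignment ρ.*

Several blocks of Γ may be sent to the same block of Π. This is essential. Refining the sketch of u does not prevent it from matching trees about which the learner knows less.

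Exactness asks for only one good alignment, which the learner may never find. The next lemma shows that a random alignment is still useful.

**Lemma 8** *Consider an exact match for (w, Π), a context c, and b = f(c[w]). Draw a uniform alignment ρ and uniform β₁, …, β_s ∈ Stab(Π), all independently. The probability that*

f(c[ρu]) ≠ b  and  f(c[β_i w]) = b for all i

*is at most 1/(s+1).*

**Proof** An alignment is a bijection, so it maps the union of the blocks in h⁻¹(B′) onto B′, for every block B′ of Π. Hence A = Stab(Π)ρ₀ for any ρ₀ ∈ A.

Choose ρ₀ with ρ₀u ≡ w. Then ρ = β₀ρ₀ with β₀ uniform in Stab(Π), and ρu ≡ β₀w. The s+1 answers are therefore independent and identically distributed. The events that exactly the i-th answer differs from b, for i = 0, …, s, are disjoint and equally likely. ■

The *table* of two partitions is the matrix of the sizes of the intersections of their blocks. If (Π₁, Π₂) and (Π₁′, Π₂′) have the same table, then some permutation α satisfies αΠ₁ = Π₁′ and αΠ₂ = Π₂′. It is found by mapping each intersection onto the corresponding one.

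## 5. Learning Queries with Joins

### 5.1 Representatives, Rules, and Runs

The learner stores sketches called *representatives*. With a representative (u, Γ), it also stores f(u).

Initially there is one representative for each label a. It consists of the leaf (a, 1) and the partition ({1}, 𝔻∖{1}). These sketches have no witnesses, since every permutation in the stabilizer fixes the leaf. All other sketches will be sound.

The learner also stores *rules*, initially none. A rule has three parts:

- a key (r₁, r₂, T), where r₁ = (u₁, Π₁) and r₂ = (u₂, Π₂) are representatives and T is a table;
- a permutation π such that (Π₁, πΠ₂) has table T;
- a sketch (w, Π), where w = u₁@πu₂.

The *candidates* of a rule are the matches for its sketch that use a current representative. Some candidates are marked as rejected. The rule uses its first unrejected candidate, in some fixed order.

To *close* the structure, the learner goes through the rules. Whenever a rule has no unrejected candidate, a copy of its sketch becomes a new representative. This gives the rule a new candidate.

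A sketch that is split by Lemma 6 is replaced by a new object, which inherits no rejections. When a representative is split, the rules with the old object in their key are deleted.

A *run* on a tree t assigns, bottom-up, a representative and a permutation to each subterm. The pair ((u, Γ), σ) stands for the tree σu.

- A leaf (a, d) receives the representative for a and a permutation that maps 1 to d.
- Suppose that t₁ and t₂ have received (r₁, σ₁) and (r₂, σ₂). Let T be the table of (σ₁Π₁, σ₂Π₂). If no rule has key (r₁, r₂, T), the run stops with output 0. Otherwise, compute α with

  αΠ₁ = σ₁Π₁  and  απΠ₂ = σ₂Π₂.  (3)

  Let r be the representative of the rule's candidate, and draw a uniform alignment ρ of that candidate. Then t₁@t₂ receives (r, αρ).

If the root receives the representative (u, Γ), the output is f(u). Every subterm receives a representative of its own size.

A run asks no queries. Its random choices can be read from a *seed* consisting of ℓ independent uniform linear orders on 𝔻, one for each inner node. A uniform order induces a uniform element of Stab(Π), and thus a uniform alignment.

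### 5.2 Monitored Runs

A *monitored run* on t is a run that also maintains a working tree, initially t. In this tree, each maximal processed subterm is replaced by the tree that its pair stands for. Membership queries check that the working tree keeps the value b = f(t).

At an inner node, the working tree has the form c[σ₁u₁@σ₂u₂]. The learner proceeds as follows, where δ is its confidence parameter.

1. If the rule is missing, create it with π = σ₁⁻¹σ₂ and the one-block partition, and stop.
2. Replace σ₁u₁ by αu₁, and then σ₂u₂ by απu₂. If one of these replacements changes the value, split the corresponding representative and stop.
3. The working tree is now c[αw]. Put c′ = α⁻¹c, so that f(c′[w]) = b. Let u be the tree of the rule's candidate, and draw the alignment ρ.
   - If f(c′[ρu]) = b, continue with the working tree c[αρu].
   - Otherwise draw s_j = ⌈8j²/δ⌉ uniform permutations β ∈ Stab(Π), where this is the j-th execution of step 3 since the learner started. If some β has f(c′[βw]) ≠ b, split the sketch of the rule. If none does, reject the candidate. In both cases, stop.

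An *update* is the creation of a rule, a split, or a rejection.

**Lemma 9** *Every split is applied to a sound sketch with a witness. A monitored run that makes no update outputs f(t).*

**Proof** Suppose that the first replacement in step 2 changes the value, and let c₁ = c[□@σ₂u₂]. Then f(c₁[σ₁u₁]) ≠ f(c₁[αu₁]). By (3), σ₁⁻¹α belongs to Stab(Π₁). By (1), it forms a witness for r₁ with the context σ₁⁻¹c₁.

For the second replacement, use c₂ = c[αu₁@□]. The witness consists of σ₂⁻¹c₂ and σ₂⁻¹απ. In step 3, the witness is (c′, β).

Initial representatives have no witnesses. Every other sketch arises from a one-block sketch by copying and splitting, and is sound by Lemma 6.

If there is no update, the final working tree σu has value b. By genericity, the output f(u) equals b. ■

### 5.3 The Learning Algorithm

The algorithm is given in Figure 1. For a word query, the hypothesis additionally returns 0 on all non-words, so that every counterexample is a word.

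```
fun join-learn(Σ, ℓ, δ)
  create the initial representatives
  for i = 1, 2, ... do
    close the structure
    J ← ⌈8 ln(8 i² X / δ)⌉
    draw J independent seeds
    H ← the program that returns the majority output
        of the J runs with these seeds
    if the teacher accepts H then output H and halt
    t ← the counterexample
    perform monitored runs on t with fresh randomness,
        until one makes an update or J have been performed
```

Figure 1: Learning algorithm for generic queries.

From now on, let the target have index at most N and diversity at most k, where k ≥ 2. Put R = |Σ| + Nk^k. Put Z = (ℓ+1)^{k²} in general, and Z = k for word queries.

**Lemma 10** *With probability at least 1−δ, no exact candidate is ever rejected, and every round that receives a counterexample makes an update.*

**Proof** Condition on the history before the j-th execution of step 3. This fixes the candidate and the context c′. By Lemma 8, an exact candidate is rejected at this execution with probability at most δ/(8j²).

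Next, condition on the structure after it is closed in round i. Call a tree *bad* if a random run errs on it with probability at least 1/4. On a tree that is not bad, at least half of the J seeds err with probability at most e^{−J/8}, by Hoeffding's inequality. So, except with probability Xe^{−J/8} ≤ δ/(8i²), every counterexample to H is bad.

On a bad tree, each monitored run makes an update with probability at least 1/4, by Lemma 9. All J of them fail to do so with probability at most (3/4)^J ≤ δ/(8i²).

Summing over all i and j bounds the total failure probability by 3·(δ/8)·(π²/6) < δ. ■

**Lemma 11** *If no exact candidate is rejected, then the number of updates is O(k^{k+4}R³Z).*

**Proof** We first show that closing adds at most Nk^k representatives in total.

Associate with a sound sketch (w, Π) the pair formed by the ≡-class of w and the unordered partition Π. These pairs fall into at most Nk^k orbits. There are at most N orbits of classes, and a sound partition is obtained by grouping at most k twin classes.

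Suppose that closing adds (u, Π₀) and later adds a sketch (w, Π) in the same orbit. Then some permutation γ satisfies γu ≡ w and maps the blocks of Π₀ onto those of Π.

Representatives are changed only by splitting. At the later time, there is therefore a representative (u, Γ) such that Γ refines Π₀. For each block B of Γ, let h(B) be the block of Π that contains γB. This defines a candidate with alignment γ. It is exact, and so has not been rejected. Hence (w, Π) would not have been added, a contradiction.

Including the initial ones, at most R representatives are introduced. Each is split at most k−1 times, so at most kR representative objects ever exist.

Two representatives admit at most (ℓ+1)^{k²} tables. For a word query, the right representative in every key is a leaf. The table is then determined by the block of the left partition that contains the leaf's value, which leaves at most k possibilities. No key is created twice, since a rule is deleted only when one of its objects disappears for good. So at most (kR)²Z rules are created.

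A rule goes through at most k sketches. Each sketch has at most kR·k^k candidates over the whole execution, and each candidate is rejected at most once. The number of updates is thus at most

kR + (kR)²Z·k·(1 + kR·k^k). ■

**Theorem 12** *Let f be a generic query with index at most N and diversity at most k ≥ 2 for the size bound ℓ. With probability at least 1−δ, algorithm* join-learn *identifies f on all trees of size at most ℓ, in time polynomial in*

N, |Σ|, ℓ^{k²}, and 1/δ.

*For word queries, the time is polynomial in N, |Σ|, ℓ, k^k, and 1/δ. The polynomials do not depend on k, and the algorithm is given neither N nor k.*

**Proof** Assume the event of Lemma 10, and let U be the bound of Lemma 11. The teacher accepts a hypothesis within U+1 rounds.

In each round, J is O(ℓ log(|Σ|ℓ) + log(U/δ)), and step 3 is executed at most Jℓ times. Hence every s_j that occurs is polynomial in U, ℓ, and 1/δ.

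Candidates are enumerated by trying at most k^k maps for each representative and checking block sizes. Closing, splitting, and evaluating a hypothesis thus take polynomial time as well. Substituting the values of R and Z gives the two bounds. ■

### 5.4 Consequences

Propositions 3 and 4 now give the following.

**Corollary 13** *With probability at least 1−δ, a query defined by a join automaton with n states and k colors is identified on all trees of size at most ℓ in time*

poly(n, |Σ|, 1/δ) · ℓ^{O(k²)}.

*For word queries, the last factor can be replaced by (kℓ)^{O(k)}. In particular, regular queries with joins of any fixed join size are identified up to size ℓ in time polynomial in n, |Σ|, ℓ, and 1/δ.*

Schemas fit into this result directly. Suppose that a known schema is given by a deterministic tree automaton or a join automaton. Define the target to be 0 on invalid documents. A product construction multiplies the numbers of states and of colors. The learner answers membership queries on invalid documents itself, so the user is asked to classify only valid ones.

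For finite automata, the size bound can be removed in the usual sense of Angluin's model.

**Corollary 14** *For fixed k, a finite join automaton with n states and k colors can be identified on all trees with probability at least 1−δ. On this event, the time spent up to any moment is polynomial in n, |Σ|, 1/δ, and the size of the largest counterexample received so far.*

**Proof** Work in stages, starting with ℓ = 2. A stage first submits the finite join automata encoded by the first ℓ binary strings, and ignores their counterexamples. It then runs *join-learn* with confidence parameter δ/ℓ. Its hypotheses rename their input canonically into 𝔻, and return 0 on trees larger than ℓ.

When a counterexample exceeds ℓ, a new stage starts with the least sufficient power of two. The failure probabilities sum to at most δ. If there is no failure, every stage ends within the bound of Corollary 13. Either a hypothesis is accepted, or ℓ grows until the enumeration reaches the target. ■

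Termination in this corollary rests on enumeration. The efficient generalization is that of Theorem 12.

## 6. Lower Bounds

The bounds in this section apply to randomized learners and do not restrict the form of their hypotheses. All three use one reduction.

A family of queries f_F, indexed by F ∈ {0,1}^D, *embeds D bits* if two conditions hold:

- there are trees t₁, …, t_D with f_F(t_x) = F(x);
- for every tree t, either f_F(t) = 0 for all F, or there is an x with f_F(t) = F(x) for all F.

**Lemma 15** *From such a family, a learner, and a number q, one obtains a procedure that reads bits of F, with the following properties.*

1. *If the learner identifies f_F within q queries with probability at least 2/3 against every teacher, then the procedure reads all of F with probability at least 2/3.*
2. *For uniform F, it reads all of F with probability at most 2q/D.*

**Proof** Simulate the learner for q queries. A membership query is answered by reading at most one bit. For an equivalence query H, go through the unread positions x until H(t_x) ≠ F(x), and return t_x. Stop if all bits have been read.

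All answers are legitimate, and a correct hypothesis causes all remaining bits to be read. This gives the first property.

For uniform F, each query reads at most two new bits in expectation. The second property follows from Markov's inequality. ■

### 6.1 The Exponent for Trees

**Theorem 16** *Fix k ≥ 2. Identifying join automata with four states and k colors up to size ℓ, with probability at least 2/3, requires Ω(ℓ^{(k−1)²}) queries. The automata in this bound need not be finite.*

**Proof** Let κ = k−1 and m = ⌊(ℓ−2)/(2κ²)⌋. The labels are # and 1, …, κ. The states are *letter*, *word*, *accept*, and *reject*.

A leaf labeled # has state *word* and colors nothing. A leaf (x, d) has state *letter* and gives d the color x. Attaching a *letter* to a *word* gives a *word*, in which the letter's color overwrites the old color of its value.

Let F assign a bit to each κ×κ matrix with entries below m. Attaching a *word* to a *word* gives *accept* if the restriction of M to non-default colors is such a matrix and F maps it to 1. All other cases give *reject*.

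Each of these matrices is realized by a tree of size at most 2+2κ²m ≤ ℓ. So the family embeds D = m^{κ²} bits. Lemma 15 gives q ≥ D/3. ■

### 6.2 The Exponent for Words

For finite automata we need a cryptographic assumption.

**(PRF)** There is a keyed family of functions F_K : {0,1}^λ → {0,1}, each computed by a circuit of fan-in two and depth O(log λ), that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

This follows, for example, from the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

By the theorem of Barrington (1989), each F_K is computed by a branching program of width five and length at most λ^e, for a constant e. Such a program is a sequence of instructions. Each instruction reads one input bit and updates a state in {1, …, 5}.

If we fix all but O(log λ) input bits to zero, the resulting truth table has polynomial length. It is indistinguishable from a uniform table in polynomial time.

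**Theorem 17** *Assume (PRF), and fix k = 4κ+1 with κ ≥ 1. No polynomial-time learner identifies all word queries of finite join automata with k colors and O(ℓ²) states up to size ℓ, with probability at least 2/3 and o(ℓ^{(k−1)/8}) queries.*

**Proof** Let m be the least power of two with m ≥ λ^e, and pad the branching program to length m. Restrict F_K to κ log₂ m input bits. We view them as a tuple x = (x₁, …, x_κ) of integers in {0, …, m−1}.

A well-formed word consists of a start symbol followed by m *passes*. Each pass consists of κ blocks of m leaves, labeled 0 or 1. Thus ℓ = 1+κm². The non-default colors are the 4κ triples (i, b, z), with i ∈ {1, …, κ} and b, z ∈ {0, 1}.

Consider a leaf with label b in block i of pass j. Its value must have the default color if j = 1, and the color (i, b, (j−1) mod 2) if j > 1. The value is then recolored to (i, b, j mod 2). The automaton can read the old color from M, since a leaf gives a non-default color to exactly one value.

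Suppose that block i of one pass has x_i ones. For block i of the next pass, x_i values are available for the label 1, and m−x_i for the label 0. Each can be used only once, and the block has m leaves. So it also has exactly x_i ones. All passes therefore encode the same tuple x. Conversely, every tuple is encoded by some word that passes these checks.

The automaton counts the ones in the current block, and rejects if there are m of them. During pass j it executes instruction j of the branching program. It accepts if all checks succeed and the program accepts. Its state stores a position, a count, and a program state, so O(ℓm) ⊆ O(ℓ²) states suffice.

These automata are members of a family that embeds D = m^κ = Θ(ℓ^{(k−1)/8}) bits. In this family, a word that passes the checks has value F(x), and every other tree has value 0.

A learner as in the statement uses q ≤ D/4 queries for large λ. The procedure of Lemma 15, cut off at the learner's time bound, runs in time polynomial in λ. It reads the whole table with probability at least 2/3 for F_K, and with probability at most 1/2 for a random function. This contradicts (PRF). ■

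### 6.3 Joins on Pairs of Values

Join automata remember properties of single values. We now show that one constraint on pairs of values destroys polynomial-time learnability.

Consider words with labels 0, 1, and #, divided into blocks that each begin with #. Let Φ be the following fixed query:

1. The values in the first block are pairwise distinct.
2. Any two adjacent leaves within a block also occur, in the same order and with the same labels and values, as adjacent leaves of the first block.

The first condition is a unary key. The second is a foreign key on pairs.

**Theorem 18** *Assume (PRF). No learner identifies all queries Φ ∧ A up to size ℓ, with probability at least 2/3, in time polynomial in ℓ and the size of A. Here A ranges over deterministic word automata that ignore data values.*

**Proof** Fix a constant C, and restrict F_K to m = ⌈C log₂ λ⌉ input bits. Let A check that the word consists of λ^e blocks, each formed by # and m bits. In block j, it executes instruction j of the branching program, and it accepts if the program does. Both ℓ and the size of A are O(λ^e log λ).

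On a word of this form that satisfies Φ, every block equals the first one. Indeed, its first two leaves must match the first two leaves of the first block, because of the label #. If its i-th leaf matches the i-th leaf of the first block, then so does the next, because the values of the first block are distinct.

Conversely, repeating a block with distinct values satisfies Φ. So these queries are members of a family that embeds D = 2^m ≥ λ^C bits.

A polynomial-time learner asks at most λ^c queries for large λ, where c does not depend on C. Choose C > c. Then Lemma 15 gives a polynomial-time distinguisher, as in the proof of Theorem 17. ■

## 7. Conclusion and Future Work

Joins require unbounded memory, but this alone does not prevent efficient query induction. Generic queries of bounded diversity can be learned up to any size in time polynomial in that size and their index. For join automata, we determined the order of the optimal exponent on trees with unrestricted counting and, under (PRF), on words. Under the same assumption, the positive result does not extend to constraints on pairs of values.

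Several questions remain open. For finite join automata on trees, the exponent lies between the conditional lower bound Ω(k) and the upper bound O(k²). Our join paths lead downward and have bounded length, although their tests are arbitrary regular conditions on subtrees. Joins along arbitrary regular paths may have large diversity and are not covered. We also do not know whether the learner can be made deterministic, or can output small finite join automata within the same bounds. Finally, our polynomials are large, and we have not tested the algorithm in practice.
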